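# Off-Policy Evaluation and Learning by Regression without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitted Q-iteration turns batch reinforcement learning into a sequence of least-squares problems, but its guarantees require a function class that is closed under Bellman backups. We give a reduction to regression that needs no closure assumption and works for an arbitrary function class. The data are single transitions logged by an unknown, possibly history-dependent policy. Our method reweights the data and redirects the target policy on actions of small data probability. After this change, fitted Q-iteration is always stable. It follows that, if the class approximates the Q-functions of the policies we construct, polynomially many regressions suffice to evaluate any covered policy and to compete with the best covered policy. For kernel and $\ell_1$-bounded linear classes the running time is polynomial. Evaluation regresses only on the given class, while policy optimization also regresses on its squares. We prove that this difference is necessary: with regression on the given class alone, policy optimization can require exponentially many calls.

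## 1 Introduction

A batch learner must predict and improve the value of a policy from transitions that somebody else collected. The standard tool is fitted Q-iteration (FQI), which needs nothing but least-squares regression. Duan and Wang (2020) proved that FQI is nearly minimax-optimal for off-policy evaluation (OPE) with a linear class $\mathcal Q$. Like other analyses of FQI, theirs assumes *Bellman completeness*: $\mathcal Q$ is closed under the transition operator. This is a condition on the unknown dynamics, and enlarging the class can destroy it. Without it, the error of FQI can grow exponentially in the horizon $H$.

We ask whether batch reinforcement learning still reduces to regression if the class merely approximates the functions being estimated, as in supervised learning. It does. For every MDP, class $\mathcal Q$, target policy $\pi$ and $\beta\in(0,1]$, we compute data weights and a modified policy $\nu$. The rule that turns $\pi$ into $\nu$ would alter a logged action with probability at most $2\beta$. Weighted FQI then satisfies

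$$\big\|\widehat Q_h-Q_h^{\nu}\big\|\ \lesssim\ H^{3/2}\Big(\frac{\zeta(\nu)}{\sqrt\beta}+\text{statistical error}\Big),$$

where $\zeta(\nu)$ is the root-mean-square distance from $Q^\nu$ to $\mathcal Q$ on the logged states. This bound assumes neither completeness nor coverage. If the data cover $\pi$, then $\nu$ and $\pi$ have nearly the same value.

Our results are the following.

- **Balancing** (Theorem 1). Regression finds weights that match the flow of $\nu$ on a given class. The weights stay below $1/\beta$ at every stage, however long the horizon.
- **Evaluation** (Theorems 2 and 3). Regression on $\mathcal Q$ estimates the value of any covered policy. Adding regression on squares of members of $\mathcal Q$ makes FQI stable.
- **Optimization** (Theorem 4). The same two kinds of regression give a policy that competes with every covered policy.
- **An oracle lower bound** (Theorem 5). For optimization, regression on $\mathcal Q$ alone is not enough, even with $H=2$ and complete episodes.

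Our sample bounds are polynomial, but the exponents are large and we do not claim that they are optimal.

### 1.1 Related Literature

Guarantees for general classes usually assume completeness (Munos and Szepesvári, 2008; Chen and Jiang, 2019; Xie et al., 2021) or a second class that contains an occupancy ratio (Zhan et al., 2022; van der Laan and Kallus, 2026). Xie and Jiang (2021) avoid both, using a stronger form of coverage and a tournament over all pairs of functions.

Two lower bounds limit what is possible. Jia et al. (2024) show that if only the target's Q-function is realizable, OPE can need exponentially many episodes despite good coverage. So $\zeta(\nu)$ cannot be replaced by $\zeta(\pi)$ in our results. Foster et al. (2022) show that realizing every policy's Q-function is also insufficient under good coverage. Their data distributions violate identity (1) below, which holds for the transitions of logged episodes.

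The closest positive results concern linear classes and build on the state-skipping idea of Weisz et al. (2023). Tkachuk et al. (2024, 2026) obtain polynomial sample complexity when every policy is realizable and covered. Zheng (2026) gives a polynomial-time optimizer in that setting. Zhao and Qin (2026) give a polynomial-time evaluator that needs only the target to be covered. These four methods have $\varepsilon^{-2}$ rates, which are better than ours. They all require finite-dimensional linear features and complete trajectories from one Markov behavior policy. We need neither, and our optimizer needs coverage of the comparator only. To our knowledge, no published method reduces either problem to regression for general classes under value realizability and coverage alone.

Golowich et al. (2024) separate online exploration from regression under a cryptographic assumption. Our separation is offline, black-box and unconditional.

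## 2 Problem and Model

Consider an MDP with a finite but arbitrarily large state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, stages $h=1,\dots,H$ and initial distribution $\xi$. Transitions and rewards may depend on $h$. Rewards are nonnegative and sum to at most $1$ along every path. Unless stated otherwise, policies are Markov and randomized. A policy $\pi$ has value $v^\pi$, Q-functions $Q_h^\pi$ and state-action occupancies $d_h^\pi$.

**Assumption 1 (Data).** For each $h$ we observe independent transitions $(s,a,r,s')$ with $(s,a)\sim\mu_h$. Here $\mu_h$ is the law of $(s_h,a_h)$ under an unknown behavior policy, which may depend on the history.

Write $\mathbb E_h$ for expectation over a stage-$h$ transition. A stage-$0$ transition means a draw $s'\sim\xi$, which we read from a fresh stage-$1$ transition. The only property of the behavior policy that we use is

$$\mathbb E_{h-1}[z(s')]=\mathbb E_h[z(s)]\qquad\text{for all } z:\mathcal S\to\mathbb R.\tag{1}$$

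A *batch* consists of $n$ fresh transitions from one stage. Independent episodes supply such batches by splitting.

**Function classes.** Let $\mathcal X=\mathcal S\times\mathcal A$. Let $\mathcal Q=-\mathcal Q$ be a convex class of functions $\mathcal X\to[-1,1]$. Let $\mathcal Q_2$ be any convex class of such functions that contains $f^2$ for all $f\in\mathcal Q$. This requirement does not involve the MDP. The complexity of a class $\mathcal G$ is

$$\mathfrak r_n(\mathcal G)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\epsilon_ig(x_i),$$

with independent uniform signs $\epsilon_i$. A *regression call* takes a list of points $x_i$, weights $c_i\ge0$ and labels $y_i$. It returns a member of the class that minimizes $\frac1n\sum_ic_i(g(x_i)-y_i)^2$ up to a tolerance $\iota$.

Convexity loses no generality. Given any class $\mathcal F$ with values in $[-1,1]$, take $\mathcal Q=\operatorname{conv}(\pm\mathcal F)$ and $\mathcal Q_2=\operatorname{conv}\{\pm ff':f,f'\in\mathcal F\}$. By contraction, both have complexity $O(\mathfrak r_n(\mathcal F)+n^{-1/2})$. A least-squares fit to labels $My_i$ maximizes $\sum_iy_if(x_i)$ up to $O(1/M)$ per point. The Frank–Wolfe method solves least squares on a convex hull with polynomially many such maximizations (Jaggi, 2013). So regression on $\mathcal F$ and on its pairwise products suffices.

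**Notations.** At stage $h$, let $f(s,\nu)=\sum_a\nu_h(a|s)f(s,a)$. In particular, $f^2(s,\nu)$ is the average of the square. Define

$$\|f\|_{h,\nu}^2=\max\big\{\mathbb E_hf^2(s,a),\ \mathbb E_hf^2(s,\nu)\big\},\qquad \zeta(\nu)=\max_h\inf_{q\in\mathcal Q}\|q-Q_h^\nu\|_{h,\nu}.$$

The approximation error $\zeta(\nu)$ can only decrease when $\mathcal Q$ grows. We measure the coverage of $\pi$ by

$$\omega_\pi(t)=\max_h\sup\big\{\mathbb E_{d_h^\pi}u:\ u:\mathcal X\to[0,1],\ \mathbb E_hu\le t\big\}.$$

If $d_h^\pi\le C\mu_h$ for all $h$, then $\omega_\pi(t)\le Ct$. If $1+\chi^2(d^\pi_h,\mu_h)\le\Gamma$ for all $h$, then $\omega_\pi(t)\le\sqrt{\Gamma t}$ by Cauchy–Schwarz.

A *redirection* is a kernel $\rho(b|s,a)$ that executes action $b$ when $a$ is proposed. It turns $\pi_h$ into $(\pi_h\rho)(b|s)=\sum_a\pi_h(a|s)\rho(b|s,a)$.

## 3 Regression-Based Stabilization

Fix $\beta,\eta,\delta\in(0,1]$, and set

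$$\tau=\frac{\eta}{13+2\ln A},\qquad \alpha=\tau\beta^2,\qquad T=\Big\lceil\frac{A}{\tau^2\beta^2}\Big\rceil,\qquad \iota=\frac{\tau^2\beta^2}2 .$$

Let $\mathfrak r_n$ bound the complexity of the classes that an algorithm calls. In Theorems 1–4, Assumption 1 holds and the batch size satisfies

$$A\,\mathfrak r_n+\sqrt{\ln(2H/\delta)/n}\ \le\ c_0\beta\tau^2\tag{2}$$

for a sufficiently small absolute constant $c_0$.

### 3.1 Balancing one stage

Suppose that the stage-$(h-1)$ data carry a weight $U(s,a)$. We want a weight on the stage-$h$ data that matches the incoming flow on a class $\mathcal G$. If the policy is held fixed, such weights may have to grow geometrically in $h$. We therefore cap the weights and let the policy absorb the excess.

For a score $g\in\mathcal G$ and a threshold $t\in[-2,1]$, define

$$u_{g,t}=\min\{1,(g-t)_+/\tau\},\qquad \sigma_g(b|s)\propto e^{-g(s,b)/\tau},$$

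$$\rho_{g,t}(b|s,a)=\big(1-u_{g,t}(s,a)\big)\mathbf 1\{b=a\}+u_{g,t}(s,a)\,\sigma_g(b|s).$$

A high-scoring pair receives the weight $u_{g,t}/\beta$ when it appears in the data. When the policy proposes it, it is redirected to a low-scoring action.

**Algorithm 1: Balance$(h,\mathcal G,U,\pi_h)$**

1. Draw a batch $(s_i,a_i,s_i')$ from stage $h-1$ and a batch of pairs $x_j$ from stage $h$. Form the list of the $n(A+1)$ points $(s_i',b)$ and $x_j$.
2. For $k=1,\dots,T$:
   - Regress the labels $\alpha(z_1+\dots+z_{k-1})$ on $\mathcal G$ over this list, with unit weights. Call the fit $g_k$.
   - Choose $t_k$ so that $\frac1n\sum_ju_{g_k,t_k}(x_j)=\beta$. Write $u_k=u_{g_k,t_k}$ and $\rho_k=\rho_{g_k,t_k}$.
   - Let the vector $z_k$ have entry $U(s_i,a_i)\,(\pi_h\rho_k)(b|s_i')$ at $(s_i',b)$, and entry $-u_k(x_j)/\beta$ at $x_j$.
3. Output the weight $W=\frac1{\beta T}\sum_ku_k$, the redirection $\rho=\frac1T\sum_k\rho_k$ and the policy $\nu_h=\pi_h\rho$.

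The threshold exists because $u_{g,t}$ is continuous in $t$, equals $1$ at $t=-2$ and equals $0$ at $t=1$. Call a weight $U$ *admissible at stage $h$* if $0\le U\le1/\beta$ and $|\mathbb E_hU-1|\le\tau$.

**Theorem 1 (Balancing).** *Let $\mathcal G$ be a convex class with values in $[-1,1]$, and let $U$ be admissible at stage $h-1$. With probability at least $1-3\delta/(4H)$, the weight $W$ is admissible at stage $h$, and*

$$1-\rho(a|s,a)\le\beta W(s,a)\qquad\text{for all }(s,a),\tag{3}$$

$$\mathbb E_{h-1}\big[U(s,a)\,g(s',\nu)\big]\le\mathbb E_h[Wg]+\eta\qquad\text{for all }g\in\mathcal G.\tag{4}$$

The output weight obeys the same bounds as the input, so the step can be repeated without any growth.

### 3.2 Two estimators

**Algorithm 2: Value estimation**

1. Set $W_0=1$. For $h=1,\dots,H$, obtain $(W_h,\rho_h,\nu_h)$ from Balance$(h,\mathcal Q,W_{h-1},\pi_h)$.
2. For each $h$, average $W_h(s,a)\,r$ over a fresh stage-$h$ batch. Output the sum $\widehat v$ of these averages.

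**Algorithm 3: Stabilized FQI**

1. Set $U_0=1$. For $h=1,\dots,H$, obtain $(W_h,\rho_h,\nu_h)$ from Balance$(h,\mathcal Q_2,U_{h-1},\pi_h)$, and set $U_h=(HW_h+1)/(H+1)$.
2. Set $\widehat Q_{H+1}=0$. For $h=H,\dots,1$, regress $r+\widehat Q_{h+1}(s',\nu)$ on $\mathcal Q$ over a fresh stage-$h$ batch, with weights $U_h(s,a)$. Call the fit $\widehat Q_h$.

Each algorithm uses $3H$ batches and at most $H(T+1)$ regression calls.

### 3.3 Relations to other methods

- *Dense models.* Thresholding a test function to find a bounded density is the idea behind the dense model theorem (Reingold et al., 2008). That theorem assumes that the distribution to be matched looks dense to threshold tests. Our redirection enforces this property, using (1).
- *Moment matching.* Without redirection, Algorithm 2 resembles Q-MMR (Li and Jiang, 2026), whose bound depends on the size of the learned weights. Huang et al. (2023) clip occupancies recursively in low-rank MDPs.
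- *Reweighted temporal differences.* Stability under on-policy weights goes back to Tsitsiklis and Van Roy (1997). Kolter (2011) reweights off-policy data to enforce a quadratic contraction condition, and Roderick et al. (2023) also adjust the policy. Theorem 1 shows that such a condition can always be met with bounded weights and a change of small data probability.
- *Fallback actions.* Tkachuk et al. (2024) and Zhao and Qin (2026) fall back on the logged continuation of a trajectory. Our fallback is an explicit policy that can be deployed.

## 4 Finite-Sample Error Bounds

**Theorem 2 (Value estimation).** *With probability at least $1-\delta$, Algorithm 2 satisfies*

$$|\widehat v-v^\nu|\le H\Big(2\eta+\frac{3\zeta(\nu)}{\sqrt\beta}\Big),\qquad |v^\nu-v^\pi|\le H\,\omega_\pi(2\beta).$$

*Moreover, the trajectory laws of $\nu$ and $\pi$ are within $H\omega_\pi(2\beta)$ in total variation.*

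The first inequality needs no coverage, so it is a confidence bound for the known policy $\nu$. The last statement shows that only policies close to $\pi$ need to be well approximated. For example, suppose $\zeta(\nu)=0$, $d^\pi_h\le C\mu_h$ and $\mathfrak r_n\le\sqrt{D/n}$ with $D\ge1$. Then $\beta=\varepsilon/(4CH)$ and $\eta=\varepsilon/(4H)$ give error $\varepsilon$ with $n=\widetilde O(A^2C^2H^6D/\varepsilon^6)$.

**Theorem 3 (Stability of FQI).** *With probability at least $1-\delta$, Algorithm 3 satisfies, for every $h$,*

$$\mathbb E_h\big[1-\rho_h(a|s,a)\big]\le2\beta,\qquad \big\|\widehat Q_h-Q_h^\nu\big\|_{h,\nu}\le10H^{3/2}\Big(\sqrt\eta+\frac{\zeta(\nu)}{\sqrt\beta}\Big).$$

Theorem 3 makes no assumption on the dynamics, the target policy or its coverage.

### 4.1 Proof Outline

**One score can always be matched.** Ignore the smoothing, and let $t$ be the upper $\beta$-quantile of $g$ under $\mu_h$. An action that is kept scores at most $t$. A redirected action scores $\min_bg(s,b)$, which is no more than the score of whatever the behavior policy did at $s$. By (1), the incoming flow therefore has mean score at most $t+\beta^{-1}\mathbb E_h(g-t)_+$. This is exactly the mean score of the top $\beta$-fraction of the data.

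**All scores can be matched at once.** The regressions in Algorithm 1 are steps of lazy online gradient ascent on the imbalance. No $g_k$ detects an imbalance in its own round, so no $g\in\mathcal G$ detects one in the average.

**Errors add.** Matching $\mathcal Q$ lets the Bellman equation telescope, which gives Theorem 2. Matching squares makes each backup nearly nonexpansive between consecutive weighted norms. Least squares is nonexpansive in the same norms, which gives Theorem 3. Complete proofs are in Appendices A and B.

## 5 Extension to Policy Optimization

Natural policy gradient usually obtains its critic from new rollouts of the current policy (Agarwal et al., 2021). Theorem 3 lets us use logged transitions instead. The only change is that a proposed action is credited with the value of the action that is actually executed.

**Algorithm 4: Policy optimization**

1. Set $\lambda=\sqrt{2\ln A/K}$. For $k=1,\dots,K$:
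   - Let $\pi^k_h(a|s)\propto\exp\big(\lambda\sum_{j<k}F_h^j(s,a)\big)$.
   - Run Algorithm 3 on $\pi^k$ to obtain $\rho^k$, $\nu^k$ and $\widehat Q^k$.
   - Set $F^k_h(s,a)=\sum_b\rho_h^k(b|s,a)\,\widehat Q_h^k(s,b)$.
2. Output the mixture $\widehat\pi$ that follows a uniformly chosen $\nu^k$ for a whole episode.

**Theorem 4 (Policy optimization).** *Let $\varepsilon_Q=10H^{3/2}\big(\sqrt\eta+\max_k\zeta(\nu^k)/\sqrt\beta\big)$. With probability at least $1-K\delta$, every policy $\pi$ satisfies*

$$v^\pi-v^{\widehat\pi}\le H\Big(\sqrt{2\ln A/K}+2\omega_\pi(2\beta)+4\omega_\pi(\varepsilon_Q)\Big).$$

**Corollary 1 (Polynomial reduction).** *Suppose that $\mathcal Q$ contains the Q-functions of every policy and that $\mathfrak r_n\le\sqrt{D/n}$ for all $n$. Fix $\Gamma\ge1$ and $\varepsilon\in(0,1)$, and call $\pi$ covered if $1+\chi^2(d_h^\pi,\mu_h)\le\Gamma$ for all $h$. Then $\operatorname{poly}(H,A,\Gamma,D,1/\varepsilon,\ln(1/\delta))$ transitions, regression calls and other operations suffice, with probability at least $1-\delta$, to*

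- *estimate the value of a given covered policy within $\varepsilon$, calling only $\mathcal Q$;*
- *find $\widehat\pi$ with $v^{\widehat\pi}\ge v^\pi-\varepsilon$ for every covered $\pi$, calling $\mathcal Q$ and $\mathcal Q_2$.*

*An inverse-polynomial approximation error is also tolerated. For $B\ge1$, both tasks take polynomial time, with no oracle, in the following cases.*

- *Every $Q_h^\nu$ has norm at most $B$ in the Hilbert space of a computable kernel $\kappa$ with $\kappa(x,x)\le1$. The sample size is then polynomial in $B$ and free of any dimension.*
- *Every $Q_h^\nu$ equals $\phi^\top\theta$ with known features $\phi\in[-1,1]^d$ and $\|\theta\|_1\le B$. The sample size is then polynomial in $B$ and $\ln d$.*

Both proofs are in Appendix C.

## 6 Oracle Lower Bound

Algorithm 2 calls only $\mathcal Q$, so one may hope that optimization can do the same. It cannot. Consider a randomized learner with unlimited computation that accesses $\mathcal Q$ only through exact regression calls. Each call returns the entire fitted function.

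**Theorem 5 (Oracle lower bound).** *Fix $D\ge1$ and any $n$. Suppose a learner uses $n$ complete episodes and at most $e^{2D}/1000$ regression calls. Then there are an MDP with $H=2$ and $A=20$, a known behavior policy, a symmetric convex class $\mathcal Q$ with an exact regression oracle, and a policy $\pi$ such that:*

- *$\mathcal Q$ contains the Q-functions of every policy, and $\mathfrak r_m(\mathcal Q)\le(\sqrt D+3)/\sqrt m$ for all $m$;*
- *$d_h^\pi\le20\mu_h$ for $h=1,2$;*
- *the learner's output satisfies $v^\pi-\mathbb E\,v^{\widehat\pi}\ge1/50$.*

On these instances, Corollary 1 reaches any constant accuracy with $\operatorname{poly}(D)$ samples and calls, once regression on the convex hull of the squares is allowed.

### 6.1 Proof Outline

Second-stage states have a hidden payoff of $0$, $1/3$ or $2/3$. The data reveal the payoff only at states where it is $1/3$. The other logged states are an even mixture of the three kinds. The two populations thus have equal means and different second moments. We arrange the first stage so that the data leave the conditional mean of every relevant function unchanged. Finally, we let $\mathcal Q$ fit a small amount of noise. With overwhelming probability, the oracle then gains nothing by using the true functions and never reveals them. The complete proof is in Appendix D.

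## 7 Summary

For logged data, batch reinforcement learning reduces to regression without Bellman completeness. Every policy can be modified, on actions of small data probability, into one whose flow can be matched by bounded weights. Matching the class itself gives evaluation, and matching its squares gives stable FQI and policy optimization.

Two questions remain open. We do not know the best sample complexity that such a reduction can achieve. Also, the behavior policy in Theorem 5 depends on the history, so we do not know whether squares are needed when complete episodes come from a single Markov policy.

# Appendices

We use two standard facts about the projection $\Pi y$ onto the closure of a convex set in a Euclidean space. The map $\Pi$ is nonexpansive. Also, every $g$ in the set satisfies

$$\|g-\Pi y\|^2\le\|g-y\|^2-\|\Pi y-y\|^2.\tag{5}$$

## A Proof of Theorem 1

Define the imbalance of the response $(g,t)$ on a test function $g'$ by

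$$e_{g,t}(g')=\mathbb E_{h-1}\big[U\,g'(s',\pi_h\rho_{g,t})\big]-\beta^{-1}\mathbb E_h[u_{g,t}\,g'].$$

Let $\widehat e_{g,t}(g')$ be its empirical version on the two batches.

### A.1 Matching one score

**Lemma A.1.** *If $U$ is admissible at stage $h-1$ and $u_{g,t}/\beta$ is admissible at stage $h$, then $e_{g,t}(g)\le\tau(8+2\ln A)$.*

*Proof.* Write $y=g-t$, $u=u_{g,t}$ and $m(s)=\min_by_+(s,b)$. Checking the cases $y\le0$, $0<y<\tau$ and $y\ge\tau$ gives

$$(1-u)y\le\tau,\qquad y_+\le uy+\tau u.$$

The distribution $\sigma_g(\cdot|s)$ minimizes the mean of $y(s,\cdot)$ minus $\tau$ times the entropy. Hence $y(s,\sigma_g)\le m(s)+\tau\ln A$. Together with the first inequality above, this gives

$$y(s,\pi_h\rho_{g,t})\le m(s)+\tau(1+\ln A).$$

Since $m\ge0$ and $U\le1/\beta$, identity (1) yields

$$\mathbb E_{h-1}[U\,m(s')]\le\beta^{-1}\mathbb E_h[m(s)]\le\beta^{-1}\mathbb E_h[y_+]\le\beta^{-1}\mathbb E_h[uy]+\tau\beta^{-1}\mathbb E_hu .$$

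Both $\mathbb E_{h-1}U$ and $\beta^{-1}\mathbb E_hu$ are at most $2$. Therefore $e_{g,t}(y)\le2\tau(1+\ln A)+2\tau$. Finally,

$$e_{g,t}(g)-e_{g,t}(y)=t\big(\mathbb E_{h-1}U-\beta^{-1}\mathbb E_hu\big)\le4\tau .\qquad\square$$

### A.2 Uniform deviations

**Lemma A.2.** *Let a random variable $Z$ determine points $x_1,\dots,x_J\in\mathcal X$. Suppose that $|\psi(Z;w,t)|\le b$ and that $\psi$ is $L$-Lipschitz in $(w,t)\in[-1,1]^J\times[-2,1]$ for the maximum norm. Then, with probability at least $1-\delta'$, the average of $\psi(Z;g_1(x_1),\dots,g_J(x_J),t)$ over $n$ independent copies of $Z$ is within*

$$2\sqrt2L\big(J\mathfrak r_n(\mathcal G)+2/\sqrt n\big)+b\sqrt{2\ln(2/\delta')/n}$$

*of its mean, for all $g_1,\dots,g_J\in\mathcal G$ and all $t$.*

*Proof.* By symmetrization and the bounded-differences inequality, each one-sided deviation is at most twice the expected Rademacher average plus the last term, except with probability $\delta'/2$. Maurer's (2016) inequality states that

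$$\mathbb E\sup_w\sum_i\epsilon_i\psi_i(w_i)\le\sqrt2L\;\mathbb E\sup_w\sum_{i,j}\epsilon_{ij}w_{ij}$$

whenever the $\psi_i$ are $L$-Lipschitz for the Euclidean norm. Our hypothesis implies this condition. On the right side, each of the $J$ function coordinates contributes at most $n\mathfrak r_n(\mathcal G)$, and $t$ contributes at most $2\sqrt n$. $\square$

As a function of $(g(s,\cdot),t)$, the value $u_{g,t}(s,a)$ is $(2/\tau)$-Lipschitz. So is $\sigma_g(\cdot|s)$, as a map into $\ell_1$. Hence $(\pi_h\rho_{g,t})(\cdot|s)$ is $(6/\tau)$-Lipschitz into $\ell_1$. The three integrands

$$U\,g'(s',\pi_h\rho_{g,t}),\qquad \beta^{-1}u_{g,t}\,g',\qquad \beta^{-1}u_{g,t}$$

therefore satisfy Lemma A.2 with $J\le2A$, $L=7/(\tau\beta)$ and $b=1/\beta$. Apply it to each with $\delta'=\delta/(4H)$. By (2), with probability at least $1-3\delta/(4H)$, all $g,g'\in\mathcal G$ and all $t$ satisfy

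$$|\widehat e_{g,t}(g')-e_{g,t}(g')|\le\tau,\qquad \Big|\frac1n\sum_ju_{g,t}(x_j)-\mathbb E_hu_{g,t}\Big|\le\beta\tau.\tag{6}$$

### A.3 Completing the proof

Assume (6). Then each $u_k/\beta$ is admissible, and so is their average $W$. Inequality (3) follows by averaging $1-\rho_k(a|s,a)\le u_k(s,a)$.

For vectors indexed by the list in Algorithm 1, let $\langle y,y'\rangle$ be $1/n$ times the dot product. Then

$$\langle z_k,g\rangle=\widehat e_{g_k,t_k}(g),\qquad \|z_k\|^2\le2/\beta^2,\qquad \|g\|^2\le A+1.$$

Lemma A.1 and (6) give $\langle z_k,g_k\rangle\le\tau(9+2\ln A)$. Let $y_k=\alpha(z_1+\dots+z_{k-1})$, and let $\Pi$ project onto the closure of $\mathcal G$ restricted to the list. By (5), $\|g_k-\Pi y_k\|\le\sqrt\iota$. Hence

$$\langle z_k,\Pi y_k\rangle\le\tau(10+2\ln A).$$

The function $\Phi(y)=\sup_{g\in\mathcal G}\{\langle y,g\rangle-\|g\|^2/2\}$ has the $1$-Lipschitz gradient $\Pi y$, and $\Phi(0)\le0$. Therefore

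$$\Phi(y_{k+1})\le\Phi(y_k)+\alpha\tau(10+2\ln A)+\alpha^2/\beta^2 .$$

Sum over $k$ and use $\Phi(y_{T+1})\ge\langle y_{T+1},g\rangle-(A+1)/2$. For every $g\in\mathcal G$,

$$\frac1T\sum_k\langle z_k,g\rangle\le\tau(10+2\ln A)+\frac\alpha{\beta^2}+\frac{A+1}{2\alpha T}\le\tau(12+2\ln A).$$

By (6), $\frac1T\sum_ke_{g_k,t_k}(g)\le\tau(13+2\ln A)=\eta$. The imbalance is linear in the weight and the redirection, so this is (4). $\square$

## B Proofs of the Error Bounds

Both algorithms use fresh batches, so we apply Theorem 1 conditionally on the past. Admissibility passes from stage to stage, and it is preserved by averaging with the constant $1$. Each proof uses $H$ further events of failure probability $\delta/(4H)$, so the total failure probability is at most $\delta$.

Write $Q_h=Q_h^\nu$ and $Q_{H+1}=0$. Fix any $\zeta>\zeta(\nu)$ and choose $q_h\in\mathcal Q$ with $\|q_h-Q_h\|_{h,\nu}\le\zeta$. At the end, let $\zeta$ decrease to $\zeta(\nu)$.

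### B.1 Proof of Theorem 2

The Bellman equation gives $\mathbb E_h[W_hr]=\mathbb E_h[W_hQ_h]-\mathbb E_h[W_hQ_{h+1}(s',\nu)]$. Since $v^\nu=\mathbb E_0[Q_1(s',\nu)]$, we obtain

$$v^\nu-\sum_{h=1}^H\mathbb E_h[W_hr]=\sum_{h=1}^H\Big(\mathbb E_{h-1}[W_{h-1}Q_h(s',\nu)]-\mathbb E_h[W_hQ_h]\Big).$$

With $q_h$ in place of $Q_h$, each summand has absolute value at most $\eta$, by (4) applied to $\pm q_h$. An admissible weight has second moment at most $2/\beta$. By Cauchy–Schwarz and (1), the replacement changes a summand by at most $2\sqrt{2/\beta}\,\zeta\le3\zeta/\sqrt\beta$. By Hoeffding's inequality and (2), each empirical average of $W_hr$ is within $\eta$ of its mean, except with probability $\delta/(4H)$. This proves the first bound.

Couple $\pi$ and $\nu$ until the first action is changed by a redirection. By (3), the probability that this ever happens is at most $\sum_h\mathbb E_{d_h^\pi}[\beta W_h]$. Since $0\le\beta W_h\le1$ and $\mathbb E_h[\beta W_h]\le2\beta$, this sum is at most $H\omega_\pi(2\beta)$. Returns lie in $[0,1]$, so both remaining claims follow. $\square$

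### B.2 Proof of Theorem 3

The first claim follows from (3) and admissibility. For the second, let $|f|_h^2=\mathbb E_h[U_hf^2]$ and $\Delta_h=\widehat Q_h-q_h$. Define

$$a_h=|\Delta_h|_h,\qquad b_h^2=\mathbb E_{h-1}\big[U_{h-1}\Delta_h^2(s',\nu)\big],\qquad b_{H+1}=0 .$$

**The regression step.** Let $Y_h(s,a)$ be the conditional mean of the label $r+\widehat Q_{h+1}(s',\nu)$. The weighted squared loss is bounded by $9/\beta$ and is $(6/\beta)$-Lipschitz in the prediction. By Lemma A.2 and (2), its empirical mean is uniformly within $\tau^2$ of its expectation, except with probability $\delta/(4H)$. So $\widehat Q_h$ has excess risk at most $2\tau^2+\iota\le4\tau^2$.

By (5), $\widehat Q_h$ is within $2\tau$ of the projection of $Y_h$ onto the closure of $\mathcal Q$ in the norm $|\cdot|_h$. The projection is nonexpansive and fixes $q_h$, so $a_h\le2\tau+|Y_h-q_h|_h$. The Bellman equation gives

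$$Y_h-q_h=(Q_h-q_h)+\mathbb E\big[(q_{h+1}-Q_{h+1})(s',\nu)\,\big|\,s,a\big]+\mathbb E\big[\Delta_{h+1}(s',\nu)\,\big|\,s,a\big],$$

where the last two terms vanish for $h=H$. Jensen's inequality, $U_h\le1/\beta$ and (1) now yield

$$a_h\le b_{h+1}+2\tau+2\zeta/\sqrt\beta.\tag{7}$$

**The backup step.** Since $\mathcal Q$ is convex and symmetric, $\Delta_h/2\in\mathcal Q$. Hence $\Delta_h^2/4\in\mathcal Q_2$. Inequality (4) holds for all members of $\mathcal Q_2$ simultaneously, so it applies to this data-dependent function. As $W_h\le(1+1/H)U_h$, it gives

$$b_h^2\le(1+1/H)\,a_h^2+4\eta.\tag{8}$$

**The recursion.** Put $c=4\sqrt\eta+2\zeta/\sqrt\beta$, and note that $\tau\le\sqrt\eta$. Then (7) and (8) imply $b_h\le\sqrt{1+1/H}\,(b_{h+1}+c)$. Hence $b_h\le\sqrt e\,(H-h+1)c$, and by (7), $a_h\le\sqrt e\,Hc$. All the weights $U_h$ are at least $1/(2H)$. Using (1) once more,

$$\|\widehat Q_h-Q_h\|_{h,\nu}\le\zeta+\sqrt{2H}\max\{a_h,b_h\}\le10H^{3/2}\big(\sqrt\eta+\zeta/\sqrt\beta\big).\qquad\square$$

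## C Proofs for Policy Optimization

### C.1 Proof of Theorem 4

Assume that Theorem 3 holds in all $K$ rounds, and fix $\pi$. Telescoping the value function of $\nu^k$ along a trajectory of $\pi$ gives

$$v^\pi-v^{\nu^k}=\sum_h\mathbb E_{d_h^\pi}\big[Q_h^{\nu^k}(s,a)-Q_h^{\nu^k}(s,\nu^k)\big].$$

Let $R=Q_h^{\nu^k}-\widehat Q_h^k$. Since $F_h^k(s,\pi^k)=\widehat Q^k_h(s,\nu^k)$, the integrand equals

$$\big[R(s,a)-R(s,\nu^k)\big]+\big[\widehat Q_h^k(s,a)-F_h^k(s,a)\big]+\big[F_h^k(s,a)-F_h^k(s,\pi^k)\big].$$

The functions $|R(s,a)|$ and $|R(s,\nu^k)|$ are at most $2$ and have $\mu_h$-mean at most $\varepsilon_Q$. So the first bracket contributes at most $4\omega_\pi(\varepsilon_Q)$. The second bracket is at most $2(1-\rho_h^k(a|s,a))$, and contributes at most $2\omega_\pi(2\beta)$.

For the third bracket, fix $(h,s)$ and let $Z_k=\sum_a\exp(\lambda\sum_{j<k}F_h^j(s,a))$. Hoeffding's lemma gives $\ln(Z_{k+1}/Z_k)\le\lambda F_h^k(s,\pi^k)+\lambda^2/2$. Summing over $k$ shows that every action $a$ satisfies

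$$\sum_k\big[F_h^k(s,a)-F_h^k(s,\pi^k)\big]\le\frac{\ln A}\lambda+\frac{\lambda K}2=\sqrt{2K\ln A}.$$

Average over $k$ and sum over $h$. $\square$

### C.2 Proof of Corollary 1

Replace $\delta$ by $\delta/K$, and take

$$\beta=\frac{\varepsilon^2}{100\,\Gamma H^2},\qquad \sqrt\eta=\frac\beta{20H^{3/2}},\qquad K=\Big\lceil\frac{32H^2\ln A}{\varepsilon^2}\Big\rceil .$$

Suppose only that $\zeta(\nu)\le\sqrt{\beta\eta}$ for the policies produced. Then $\varepsilon_Q\le\beta$. Using $\omega_\pi(t)\le\sqrt{\Gamma t}$, Theorem 4 gives suboptimality at most $\varepsilon/4+(2\sqrt2+4)\varepsilon/10<\varepsilon$. Theorem 2 gives error at most $5H\sqrt\eta+\sqrt2\,\varepsilon/10<\varepsilon$.

Condition (2) holds for a polynomial $n$, and $T$ and $K$ are polynomial. Each weight or policy is evaluated at a state by evaluating polynomially many stored fits. Each threshold solves a monotone piecewise-linear equation.

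In the two special cases, divide the rewards and $\varepsilon$ by $B$. For kernels, let $\mathcal Q$ and $\mathcal Q_2$ be the unit balls for $\kappa$ and $\kappa^2$. If $f=\langle\theta,\phi\rangle$, then $f^2=\langle\theta\otimes\theta,\phi\otimes\phi\rangle$, so $f^2\in\mathcal Q_2$. Both classes have $\mathfrak r_n\le n^{-1/2}$.

In the $\ell_1$ case, use the unit $\ell_1$ balls over the features $\phi_i$ and over their products $\phi_i\phi_j$. Both have $\mathfrak r_n\le\sqrt{2\ln(2d^2)/n}$. In either case, a regression call is a convex program of polynomial size. $\square$

## D Proof of the Oracle Lower Bound

### D.1 The instances

We draw a random instance with a size parameter $N$. Below, $o(1)$ refers to $N\to\infty$ with $n$ and $D$ fixed. Unspecified rewards are zero, and unspecified transitions lead to a state $\bot$ that pays nothing.

There are $N$ *payoff states*, each with an independent uniform type $i\in\{0,1,2\}$. At stage 2, action 1 pays $i/3$ at a state of type $i$. Moving to type $i$ means moving to a uniformly random state of that type. We discard the event, of probability $o(1)$, that some type is absent.

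With probability $1/2$, an episode starts at a *probe state*, where every action moves to type 1. Otherwise it starts at one of $N$ *main states*, chosen uniformly. Each pair of a main state and an action has its own probabilities $(p_0,p_1,p_2)$ of moving to the three types. These vectors are drawn independently as follows.

| $(p_0,p_1,p_2)$ | $(0,\frac14,\frac14)$ | $(1,0,0)$ | $(0,1,0)$ | $(0,0,1)$ |
|---|---|---|---|---|
| probability | $1/2$ | $1/4$ | $1/8$ | $1/8$ |

Thus $\mathbb Ep_0=\mathbb Ep_1=\mathbb Ep_2=1/4$.

The behavior policy is uniform at stage 1. At stage 2 it plays action 1 if the episode began at the probe state, and action 2 otherwise.

The comparator $\pi$ picks an action with vector $(0,1,0)$ at a main state whenever there is one. At stage 2 it plays action 1 at states of type 1, and action 2 elsewhere. Its occupancy ratio is at most $20$ at stage 1. At stage 2 the ratio is at most $2$ on states of type 1, because of the probe episodes, and at most $20$ elsewhere. Its expected value is at least

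$$\tfrac16+\tfrac16\big(1-(7/8)^{20}\big)\ge\tfrac16+0.155.\tag{9}$$

### D.2 The class

Let $q^1(s,a)$ and $q^2(s,a)$ be the stage-1 probabilities of moving to types 1 and 2. Let $q^3$ be the stage-2 reward function. States of type 0 have value zero under every policy. Hence, for every $\nu$,

$$Q_2^\nu=q^3,\qquad Q_1^\nu=\theta_1q^1+\theta_2q^2\quad\text{with } 0\le\theta_1\le\tfrac13,\ \ 0\le\theta_2\le\tfrac23 .$$

Let $\bar q^j$ be the mean of $q^j$ over the random instance. With $\|\cdot\|_2$ the unnormalized Euclidean norm on $\mathbb R^{\mathcal X}$, define

$$\mathcal B_j=\big\{f\in[-1,1]^{\mathcal X}:\|f-\bar q^j\|_2\le\sqrt D\big\},\qquad \mathcal B=\operatorname{conv}\bigcup_j\pm\mathcal B_j,$$

$$\mathcal Q=\operatorname{conv}\big(\mathcal B\cup\{\pm q^1,\pm q^2,\pm q^3\}\big).$$

The set $\mathcal B$ does not depend on the instance, and $\mathcal Q$ contains every $Q_h^\nu$. Each member of $\mathcal Q$ is a convex combination of the twelve functions $\pm q^j,\pm\bar q^j$, plus a vector of norm at most $\sqrt D$. Therefore

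$$\mathfrak r_m(\mathcal Q)\le\big(\sqrt{2\ln12}+\sqrt D\big)/\sqrt m\le(\sqrt D+3)/\sqrt m .$$

### D.3 What the data reveal

Consider the following ideal experiment. Generate the $n$ episodes independently at the level of vectors and types. Give their main states and payoff states distinct random names. Then draw all remaining vectors and types independently.

In the real experiment, a main state or payoff state is repeated with probability $o(1)$. On outcomes without repetition, the ratio of the real to the ideal probability is $1+o(1)$ times a product of at most $n$ factors $N/(3N_i)$, where $N_i$ counts the states of type $i$. This ratio tends to $1$ in probability. So the two joint laws of instance and data are within $o(1)$ in total variation, and we work with the ideal one.

**Lemma D.1.** *Given the data, the entries of each $q^j$ are independent, lie in $[0,1]$, and have means $\bar q^j$.*

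*Proof.* Distinct random entries of $q^j$ belong to different episodes or are unvisited, which gives independence. Unvisited entries keep their prior law.

At a logged main pair, the data reveal only whether the next state is $\bot$. If it is, the vector is $(0,\frac14,\frac14)$, so $p_1$ and $p_2$ equal their prior means. Their conditional means on the complementary event are therefore also $1/4$.

A payoff state reached from the probe state has payoff $1/3$, which is the prior mean. A payoff state reached from a main state has a uniform type, because $\mathbb Ep_0=\mathbb Ep_1=\mathbb Ep_2$, and its payoff is not observed. $\square$

### D.4 What the oracle reveals

Fix a rule that solves each regression problem over $\mathcal B$. The oracle for $\mathcal Q$ returns this solution whenever it is also optimal over $\mathcal Q$. Otherwise it returns any minimizer over $\mathcal Q$. We compare the real run with a run in which every call is answered over $\mathcal B$.

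Consider one call in the second run. Let $f$ be the answer and $z\in\mathbb R^{\mathcal X}$ the negative gradient of the loss at $f$. Then $z$ depends only on the data and the learner's coins, and $\langle z,f\rangle=\max_{g\in\mathcal B}\langle z,g\rangle$, where $\langle\cdot,\cdot\rangle$ is now the ordinary dot product. By convexity of the loss, $f$ is also optimal over $\mathcal Q$ provided that

$$\langle y,q^j\rangle\le\max_{g\in\mathcal B_j}\langle y,g\rangle\qquad\text{for }y=\pm z\text{ and }j=1,2,3.\tag{10}$$

The set $\mathcal B_j$ is the intersection of a cube and a ball whose interiors meet. Its support function is therefore the infimal convolution of theirs, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). That is, $y=y'+y''$ with

$$\max_{g\in\mathcal B_j}\langle y,g\rangle=\|y'\|_1+\langle y'',\bar q^j\rangle+\sqrt D\,\|y''\|_2 .$$

Since $\langle y',q^j\rangle\le\|y'\|_1$, inequality (10) can fail only if $\langle y'',q^j-\bar q^j\rangle>\sqrt D\,\|y''\|_2$. By Lemma D.1 and Hoeffding's inequality, this has conditional probability at most $e^{-2D}$. There are six inequalities per call and at most $e^{2D}/1000$ calls. So the two runs agree except with probability $0.006$.

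### D.5 Completing the proof

In the second run, the output is independent of the vectors at unvisited main states. At such a state, any chosen action has expected value at most $\mathbb E[p_1/3+2p_2/3]=1/4$, even with optimal play at stage 2. The probe state has value at most $1/3$. Hence the real output has expected value at most

$$\tfrac16+\tfrac18+0.006+o(1).$$

By (9), the expected suboptimality is at least $0.024-o(1)$, which exceeds $1/50$ for large $N$. Some instance attains at least this average. $\square$
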